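# Cube-Root Regret at Almost Every Shadow Price in Contextual First-Price Auctions with Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated first-price auctions with a hard budget and one-sided feedback. The highest competing bid is an unknown linear function of the context plus noise of unknown law. Fu, Jiang, Wang and Zhou proved a regret bound of $\widetilde O(\sqrt T)$ in this model. We ask how the optimal regret depends on the shadow price of the budget. For regular noise densities, the minimax regret is $\widetilde\Theta(T^{1/3})$ at almost every shadow price at which bidding is profitable. For $1/3<\gamma\le1/2$, the shadow prices with regret exponent at least $\gamma$ form a set of Hausdorff dimension at most
$$\max\left\{\frac2\gamma-5,\ \frac1{2\gamma}-1\right\},$$
and a single market attains this dimension for every $\gamma$. One algorithm, which does not know the shadow price, achieves all the upper bounds.

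## 1. Introduction

A budget affects optimal bidding through its shadow price $\lambda$: the bidder acts as if each value $V$ were $V/(1+\lambda)$. Fu et al. (2026) consider first-price auctions in which the highest competing bid is a contextual shift $W$ plus independent noise. They index bids by the *effective value* $V/(1+\lambda)-W$ and obtain $\widetilde O(\sqrt T)$ regret. The lower bound they compare with uses a constant value, which their value-density assumption excludes.

We ask at which shadow prices the square-root rate is needed. Without contexts, $\lambda$ only rescales the values. With contexts, the effective value is a linear projection of the planar vector $(V,W)$, and the budget selects the direction of projection. Learning is hard when the projected law is concentrated. We determine exactly how large the set of hard directions can be.

### 1.1. Problem formulation

There are $T\ge3$ rounds and a budget $\rho T$. In round $t$ the bidder sees an i.i.d. context and value $(X_t,V_t)\in[0,1]^d\times[0,1]$ and bids $b_t\in[0,V_t]$. The highest competing bid is
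$$D_t=W_t+Z_t,\qquad W_t=\langle\alpha,X_t\rangle .$$
The $Z_t$ are i.i.d. and independent of the contexts and values. Their distribution function $G$ is continuous, with $G(0)=0$.

If $b_t>D_t$, the bidder pays $b_t$, earns $V_t-b_t$, and does not see $D_t$. Otherwise she sees $D_t$. Total payments may never exceed $\rho T$. Let $R(\pi)$ be the expected reward of a policy $\pi$. Its regret is $\mathrm{OPT}-R(\pi)$, where $\mathrm{OPT}$ is the supremum of $R$ over feasible policies that know the model.

We fix $K\ge1$ and $p_0=0.99$, and assume $1/K\le\rho\le1$.

**Assumption 1 (Contexts and values).** We have $\alpha\in[0,K]^d$ and $\operatorname{Cov}(X)\succeq I/K$. The value $V$ has a density on $[0,1]$ between $1/K$ and $K$.

**Assumption 2 (Regularity and visibility).** Let $z_0=G^{-1}(p_0)$. On $[0,z_0+1/K]$, the noise has a $K$-Lipschitz density $g$ between $1/K$ and $K$. Moreover, $V-W\le z_0-1/K$ almost surely.

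**Discussion of the assumptions.** The value-density and visibility conditions are those of Fu et al. They require $g$ to be Lipschitz and bounded below only near $z_0$, so Assumption 2 is stronger in this respect. The worst-case regret nevertheless remains of order $\sqrt T$, by Theorem 1(iv). We do not need their identifiability, effective-value margin or manifold conditions. Both of their numerical examples satisfy our assumptions.

**The shadow price.** Define
$$u(q)=\sup_{z\ge0}(q-z)G(z),\qquad \theta=\frac1{1+\lambda},\qquad q_\theta=\theta V-W,$$
and let $\mu_\theta$ be the law of $q_\theta$. The function $u$ is convex, and its right derivative $u'$ lies in $[0,1]$. The dual function is
$$\mathcal D(\lambda)=(1+\lambda)\,\mathbb E\,u(q_\theta)+\lambda\rho .$$
Its minimizer $\lambda^\star\in[0,1/\rho]$ is unique by Lemma 2. We describe it by the *pacing factor* $\theta^\star=1/(1+\lambda^\star)$. This change of variable preserves null sets and Hausdorff dimension.

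A *market* is a law of $(X,V)$ and a coefficient $\alpha$ satisfying Assumption 1 for some $K$. For a fixed market and $\theta\in(0,1]$, put
$$\mathcal R_T^K(\theta)=\sup_{\rho}\ \inf_\pi\ \sup_G\ \operatorname{Regret}(\pi),\qquad
\gamma(\theta)=\sup_K\ \limsup_{T\to\infty}\frac{\log(1\vee\mathcal R^K_T(\theta))}{\log T}.$$
Here $G$ ranges over the laws that satisfy Assumption 2 and give pacing factor $\theta$, and an empty supremum is zero. Call $\theta$ *active* if $\mathbb P(q_\theta>0)>0$. A binding budget always has an active pacing factor.

Unless stated otherwise, constants $c,C>0$ depend only on $K$ and $d$.

### 1.2. Main results and contributions

**Theorem 1 (Main result).** *Parts (i)–(iii) hold in every market.*

*(i) For almost every active $\theta$ and every large $K$, we have $\mathcal R^K_T(\theta)=\Omega(T^{1/3})$ and $\mathcal R^K_T(\theta)=O(T^{1/3}\log^4T)$.*

*(ii) For every $T$ and $\epsilon\in(0,1)$, we have $\mathcal R^K_T(\theta)\le C(T/\epsilon)^{1/3}\log^4T$ outside a set of $\theta$ of measure at most $\epsilon$.*

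*(iii) Always $\gamma(\theta)\le1/2$. For $1/3<\gamma\le1/2$,*
$$\dim_H\{\theta:\gamma(\theta)\ge\gamma\}\le
\begin{cases}2/\gamma-5,&\gamma\le3/8,\\ 1/(2\gamma)-1,&\gamma\ge3/8.\end{cases}$$

*(iv) There is a market, with $d=2$ and $V$ a function of $X$, in which the dimension bound is an equality for every $\gamma$. In this market, for large $K$ and $T$ and any $\epsilon\in[T^{-1/2},1/64]$, we have $\mathcal R_T^K(\theta)\ge c(T/\epsilon)^{1/3}$ on an interval of length $\epsilon$.*

The upper bounds are attained by Algorithm 2, which knows only $T,\rho,K$. The lower bounds hold even if the bidder knows the market and $\theta$ and sees every competing bid. The proof has three components.

1. **Learning and pacing.** We bound the regret by the concentration of $\mu_{\theta^\star}$ at the true pacing factor alone (Theorem 2). This matters because the multiplier may pass through much harder directions during learning.
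2. **Lower bounds at a fixed shadow price.** We construct hard noise laws that share one budget and one shadow price (Proposition 1).
3. **The size of the hard set.** We bound the set of directions with concentrated projections (Proposition 2). The two branches in (iii) correspond to lattice-like markets and to markets made of line segments.

### 1.3. Related work

**First-price bidding.** Han et al. (2025) prove that the minimax regret under one-sided feedback is $\widetilde\Theta(\sqrt T)$. Square-root upper bounds are known with budgets (Wang et al., 2023), with contexts (Badanidiyuru et al., 2023), and with both (Fu et al., 2026). To our knowledge, the last is the best previous bound in our model.

**Faster rates.** Achddou et al. (2021) obtain regret $T^{1/3+\epsilon}$ for log-concave competition. We borrow their use of local increments of the empirical distribution function. Kumar et al. (2024) use a bounded value density to obtain logarithmic regret on a fixed bid grid. In both results every competing bid is observed, and there is no budget or context.

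**Pacing.** Logarithmic regret is known for nondegenerate online linear programs (Bray, 2025). Lyu (2026) attains it with step sizes of order $1/\min\{t,T-t\}$, and our update has a gain of the same shape. Those nondegeneracy conditions include a Lipschitz response of spending to the price, which can fail here.

**Projections.** Our proof of (ii) uses the energy method of Kaufman (1968). Ren and Wang (2023) proved the Furstenberg set conjecture and deduced the sharp bound on exceptional projections of planar sets. For regret, a direction is already hard when a polynomially small part of the mass concentrates, and that part may depend on the direction. Proposition 2 covers this case.

Its proof uses the multiscale method of Orponen and Shmerkin (2023) and the phase-space boxes of Cohen et al. (2025). One step is an entropy form of the two-ends estimate of Wang and Wu (2024); see also Orponen and Shmerkin (2026). Our examples adapt constructions of Kaufman and Mattila (1975) and Wolff (1999).

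## 2. Estimation under Censored Feedback

The variable $Y_t=\max\{D_t,V_t\}$ is always observed, because a win implies $D_t<V_t$. Thus every policy produces the same i.i.d. sample $(X_t,V_t,Y_t)$.

We estimate $\alpha$ from a quantile unaffected by censoring, following Powell (1986) and Fu et al. (2026). We estimate $G$ from rounds with low values. Write $\varepsilon_n=\sqrt{(\log T)/n}$.

**Algorithm 1 (Plug-in bid).** The inputs are $n\ge1$ samples, a factor $\theta$, and the current $(x,v)$.

1. Choose $(\widehat\alpha,\widehat z_0)\in[0,K]^{d+1}$ to minimize, over $(a,z)$, the following supremum over half-spaces $H$:
$$\sup_H\Big|\frac1n\sum_{i\le n}\mathbf 1\{X_i\in H\}\big(\mathbf 1\{Y_i\le\langle a,X_i\rangle+z\}-p_0\big)\Big|.$$
2. Set $\widehat w=\langle\widehat\alpha,x\rangle$ and $\widehat q=\theta v-\widehat w$. If $\widehat q\le\varepsilon_n^{2/3}$, bid zero.
3. Otherwise set $y=\widehat q/(4K^2)$ and bid $\widehat w+\widehat z$, where $\widehat z\in[y,\widehat q]$ maximizes
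$$(\widehat q-z)\cdot\#\{i\le n:\ V_i\le y,\ Y_i\le\langle\widehat\alpha,X_i\rangle+z\}.$$

The bid lies in $[0,\theta v]$. Its loss against another bid is small when the two have similar winning probabilities.

**Lemma 1 (Local comparison).** *Let $1\le n<T$. With probability at least $1-1/T$, the following holds for all $\theta\in(0,1]$, all $(x,v)$ in the support, and all $b'\in[0,v]$. If $w=\langle\alpha,x\rangle$ and $b$ is the bid of Algorithm 1, then*
$$(\theta v-b')G(b'-w)-(\theta v-b)G(b-w)\le C\varepsilon_n\,|G(b'-w)-G(b-w)|^{1/2}+C\varepsilon_n^{4/3}.$$

The proof is in Appendix A.1.

## 3. Algorithm Design

Let $\Lambda=2/\rho$ and $\mathcal D^\star=\mathcal D(\lambda^\star)$. Regularity of the noise makes the dual function curved (proof in Appendix A.2).

**Lemma 2 (Quadratic growth).** *There is $\kappa=\kappa(K)>0$ such that $\mathcal D(\lambda)-\mathcal D^\star\ge\kappa(\lambda-\lambda^\star)^2$ on $[0,\Lambda]$.*

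Set $\eta=\min\{\kappa/2,\Lambda^{-2}\}$, and write
$$\xi_t=\rho-b_t\mathbf 1\{b_t>D_t\},\qquad S_t=\sum_{i\le t}\xi_i,\qquad\bar\lambda_t=\frac1t\sum_{i\le t}\lambda_i .$$

**Algorithm 2 (Paced bidding).**

1. Set $\lambda_1=0$ and bid zero in round 1.
2. After round $t<T$, let $\lambda_{t+1}$ be the projection onto $[0,\Lambda]$ of
$$\bar\lambda_t-\frac{S_t}{2\eta}\Big(\frac1t+\frac1{T-t}\Big).$$
3. In round $t+1$, bid by Algorithm 1 with the $t$ past samples and $\theta=1/(1+\lambda_{t+1})$.
4. Once the remaining budget is below 1, bid zero until the end.

**Lemma 3 (Pathwise pacing bound).** *For every round $t$ up to the stop and all $\lambda,\lambda'\in[0,\Lambda]$,*
$$F_t(\lambda,\lambda'):=\sum_{i\le t}\big[(\lambda_i-\lambda)\xi_i-\eta(\lambda_i-\lambda')^2\big]-\eta(T-t)(\lambda-\lambda')^2\le C\log T .$$

*Proof.* Let $t<T$ and $\eta_t=\eta t(T-t)/T$. The maximum of $F_t$ over $\lambda'$ equals a constant minus $\lambda S_t+\eta_t(\lambda-\bar\lambda_t)^2$. Its maximizer on $[0,\Lambda]$ is $\lambda_{t+1}$, so
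$$F_t(\lambda,\lambda')\le\max F_t-\eta_t(\lambda-\lambda_{t+1})^2 .$$
Also,
$$F_{t+1}-F_t=(\lambda_{t+1}-\lambda)\big[\xi_{t+1}-\eta(\lambda_{t+1}+\lambda-2\lambda')\big]\le C|\lambda-\lambda_{t+1}| .$$
Hence $\max F_{t+1}\le\max F_t+C/\eta_t$. Sum over $t$, using $\max F_1\le\Lambda$. ∎

## 4. Regret Analysis

We measure the concentration of the effective value by
$$\Phi_T(\theta)=\sup\Big\{\frac{\mu_\theta(E)}\delta:\ \delta>0,\ E\text{ a union of at most }T\delta^2\text{ intervals of length }\delta\Big\}.$$
This is nondecreasing in $T$ and satisfies $cT^{1/3}\le\Phi_T(\theta)\le\sqrt T$. For the lower bound take $\delta=T^{-1/3}$. For the upper bound note that a nonempty $E$ requires $\delta\ge T^{-1/2}$.

Let $q^\star=q_{\theta^\star}$ and $\Delta(q,z)=u(q)-(q-z)G(z)\ge0$. For a bidding rule $b=b(X,V)$, define
$$\ell_b(\lambda)=\mathbb E\big[(V-(1+\lambda)b)G(b-W)\big]+\lambda\rho,$$
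$$\Gamma(b)=\mathcal D^\star-\ell_b(\lambda^\star)=(1+\lambda^\star)\,\mathbb E\,\Delta(q^\star,b-W).$$
Each $\ell_b$ is affine, and $\mathcal D=\max_b\ell_b$. Adding $\lambda^\star$ times the unspent budget to the reward shows that every feasible policy satisfies
$$R(\pi)\le T\mathcal D^\star-\mathbb E\sum_{t\le T}\Delta(q_t^\star,b_t-W_t).\tag{1}$$

**Lemma 4 (Self-bounding inequality).** *For every rule $b$ and every $e\ge T^{-1/2}$,*
$$e\,\mathbb E\,|G(b-W)-u'(q^\star)|^{1/2}\le\tfrac12\Gamma(b)+Ce^2\,\Phi_T(\theta^\star)\log T .$$

*Proof.* Write $q=q^\star$, $z=b-W$, $m=|G(z)-u'(q)|$ and $\Phi=\Phi_T(\theta^\star)$. We bound the mean of $(e\sqrt m-\Delta(q,z)/2)_+$. The event $m\le2T^{-1/3}$ contributes at most $2eT^{-1/6}\le Ce^2\Phi$.

Otherwise $1/N<m\le2/N$ for a power of two $N\le T^{1/3}$. Put $\delta=4e\sqrt N$ and $\omega=u'(q+\delta)-u'(q-\delta)$. The line $q'\mapsto(q'-z)G(z)$ lies below $u$. Evaluating it at $q\pm\delta$ gives $\Delta(q,z)\ge\delta(m-\omega)$.

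If $e\sqrt m>\Delta(q,z)/2$, then $\delta(m-\omega)<2e\sqrt m\le\delta m/2$, so $\omega>1/(2N)$. Thus $q$ is within $\delta$ of one of the at most $2N$ points where $u'$ first reaches a positive multiple of $1/(2N)$.

These neighborhoods are covered by $Ce\sqrt T$ sets, each a union of $N$ intervals of length $\sqrt{N/T}$. Their total probability is therefore at most $Ce\sqrt N\,\Phi$. Since $e\sqrt m\le e\sqrt{2/N}$, each of the $O(\log T)$ values of $N$ contributes at most $Ce^2\Phi$. ∎

**Theorem 2 (Regret at a given shadow price).** *Under Assumptions 1 and 2, Algorithm 2 has regret at most $C\,\Phi_T(\theta^\star)\log^3T$. Moreover, $\mathrm{OPT}\ge T\mathcal D^\star-C\log T$.*

*Proof.* We may assume $\rho T\ge1$. Let $\tau$ be the first round after which the remaining budget is below 1, or $T$ if there is none. For $t\le\tau$, regard $b_t$ as a rule determined by the past. Write $\Gamma_t=\Gamma(b_t)$, and let $\mathbb E_t$ denote expectation given the past.

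**One round.** Let $b'$ be an optimal rule at the midpoint $(\lambda_t+\lambda^\star)/2$. On the event of Lemma 1, the triangle inequality and Lemma 4 give
$$\ell_{b'}(\lambda_t)-\ell_{b_t}(\lambda_t)\le\tfrac12\Gamma_t+\tfrac12\Gamma(b')+\psi_t,\qquad\psi_t=C\,\Phi_T(\theta^\star)\frac{\log^2T}t .$$
Here we used $\varepsilon_n^{4/3}\le\varepsilon_n^2T^{1/3}$. Affinity and Lemma 2 give
$$\ell_{b'}(\lambda_t)=2\mathcal D\Big(\frac{\lambda_t+\lambda^\star}2\Big)-\ell_{b'}(\lambda^\star)\ge\mathcal D^\star+\eta(\lambda_t-\lambda^\star)^2+\Gamma(b'),$$
$$\ell_{b_t}(\lambda_t)=\mathcal D^\star-\Gamma_t+(\lambda_t-\lambda^\star)\mathbb E_t\xi_t .$$
Combining the three displays and using $\Gamma(b')\ge0$ yields
$$\tfrac12\Gamma_t\le(\lambda_t-\lambda^\star)\mathbb E_t\xi_t-\eta(\lambda_t-\lambda^\star)^2+\psi_t .\tag{2}$$
In round 1, and off the event of Lemma 1, this holds with an added constant.

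**Summation.** Put
$$A=\sum_{t\le\tau}\big[(\lambda_t-\lambda^\star)\xi_t-\eta(\lambda_t-\lambda^\star)^2\big],\qquad\mathcal G=\mathbb E\sum_{t\le\tau}\Gamma_t .$$
The event $\{t\le\tau\}$ is determined by the past. So (2) gives $\mathcal G/2\le\mathbb EA+\Psi$, where $\Psi=C+\sum_{t\le T}\psi_t$. Lemma 3 with $\lambda=\lambda'=\lambda^\star$ gives $A\le C\log T$. Hence
$$\mathcal G\le2\Psi+C\log T,\qquad\mathbb EA\ge-\Psi .$$

**Budget control.** Apply Lemma 3 at time $\tau$ with $\lambda'=\lambda^\star$. If $\tau=T$, take $\lambda=0$. If $\tau<T$, then $S_\tau<1-\rho(T-\tau)$; take $\lambda=\Lambda$ and use $\Lambda\rho=2$ and $\eta\Lambda^2\le1$. In both cases,
$$A+\lambda^\star S_\tau+(T-\tau)\le C\log T .$$
The conditional mean reward in round $t\le\tau$ is $\mathcal D^\star-\Gamma_t-\lambda^\star\mathbb E_t\xi_t$, and $\mathcal D^\star\le1$. Therefore
$$T\mathcal D^\star-R(\pi)\le\mathcal G+\mathbb E[\lambda^\star S_\tau+T-\tau]\le3\Psi+C\log T .$$
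Together with (1), this proves the regret bound.

A policy that knows the model can use the same multipliers and bid optimally at $\lambda_t$. The argument then applies with $\psi_t=0$, which proves the second claim. ∎

The next result shows that concentration also forces regret. A *$\delta$-cell* is an interval $[j\delta,(j+1)\delta)$ with $j\in\mathbb Z$.

**Proposition 1 (Lower bound).** *Fix a market and $q_0>0$. There are $K,c,C$, depending only on these, with the following property. Suppose $\mu_\theta([q_0,1])\ge q_0$ and $\delta\le T^{-1/3}$. Let $\mu'\le\mu_\theta$ be a measure on $[q_0,1]$ that charges at most $T\delta^2$ of the $\delta$-cells. Then*
$$\mathcal R^K_T(\theta)\ge\frac c\delta\Big(\mu'(\mathbb R)-3\max_{\delta\text{-cells }I}\mu'(I)\Big)-C\log T .$$

The proof is in Appendix B.

## 5. The Set of Hard Shadow Prices

It remains to study $\Phi_T(\theta)$ as a function of $\theta$. We use the following estimate, proved in Appendix C.

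**Proposition 2 (Concentrated projections).** *Let $0<s<1$, and let $\sigma$ be a probability measure on $[0,1]$ with $\sigma(J)=O(|J|^s)$ for all intervals $J$. Suppose that, along a sequence of dyadic $\delta\to0$, there are Borel sets $\mathcal B_\delta$ with $\sigma(\mathcal B_\delta)\ge\delta^{o(1)}$ and the following property. Uniformly for $\theta\in\mathcal B_\delta$, some union $E_\theta$ of at most $\delta^{-h-o(1)}$ of the $\delta$-cells has $\mu_\theta(E_\theta)\ge\delta^{a+o(1)}$. Then*
$$\frac{2}{1+s}\,h+\frac{1+s}{s}\,a\ge1 .$$

*Proof of Theorem 1.*

**Parts (i) and (ii).** Let $q'_\theta=\theta V'-W'$ be an independent copy of $q_\theta$. Suppose $\Phi_T(\theta)>M\ge2$, with witness $(E,\delta)$. Then $\delta<1/M$, and Cauchy–Schwarz gives
$$M^2\delta^2<\mu_\theta(E)^2\le T\delta^2\,\mathbb P(|q_\theta-q'_\theta|\le1/M).$$
The bounded value density gives
$$\int_0^1\mathbb P(|q_\theta-q'_\theta|\le1/M)\,d\theta\le\mathbb E\min\Big\{1,\frac2{M|V-V'|}\Big\}\le\frac{C\log M}M .$$
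By Markov's inequality and $\Phi_T\le\sqrt T$, the set $\{\Phi_T>M\}$ has measure at most $CT(\log T)/M^3$. With Theorem 2, this proves (ii).

Now take $M=T^{1/3}\log T$ along powers of two. The Borel–Cantelli lemma and monotonicity in $T$ give $\Phi_T(\theta)=O(T^{1/3}\log T)$ for almost every $\theta$. This proves the upper bound in (i).

The law of $(V,W)$ has no atoms, so it charges only countably many lines. Hence $\mu_\theta$ is atomless for all but countably many $\theta$. For such an active $\theta$, apply Proposition 1 with a small $q_0$, with $\delta=T^{-1/3}$, and with $\mu'$ the restriction of $\mu_\theta$ to $[q_0,1]$. This proves the lower bound in (i).

**Part (iii).** The bound $\gamma(\theta)\le1/2$ follows from $\Phi_T\le\sqrt T$. Suppose that the dimension exceeds some $s$ that is larger than the stated bound. Choose $\gamma'$ with
$$\max\Big\{\frac2{5+s},\frac1{2+2s}\Big\}<\gamma'<\gamma .\tag{3}$$

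By Theorem 2, each $\theta$ with $\gamma(\theta)\ge\gamma$ has $\Phi_T(\theta)>T^{\gamma'}$ for infinitely many $T$. A witness with $N$ intervals has $\delta<T^{-\gamma'}$ and mass at least $\delta(N/\delta^2)^{\gamma'}$. Since the mass is at most 1 and $\gamma'>1/3$, we have $N\le1/\delta$.

Round $\delta$ and $N$ to powers of two. Then $\theta$ belongs to infinitely many of the Borel sets
$$\mathcal B_{\delta,N}=\{\theta:\ \text{some }N\text{ of the }\delta\text{-cells have total mass at least }cN^{\gamma'}\delta^{1-2\gamma'}\},\qquad N\le C/\delta .$$
By Frostman's lemma, their limsup carries a measure $\sigma$ as in Proposition 2. By Borel–Cantelli, $\sigma(\mathcal B_{\delta,N})\ge\log^{-3}(1/\delta)$ infinitely often.

Pass to a subsequence with $N=\delta^{-h+o(1)}$, and put $a=1-2\gamma'-\gamma'h$. Both $a$ and $h$ are nonnegative, so Proposition 2 gives
$$1-2\gamma'=a+\gamma'h\ge\min\Big\{\frac s{1+s},\ \gamma'\,\frac{1+s}2\Big\}.$$
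This contradicts (3).

**Part (iv).** Let $X=(V,W)$ and $\alpha=(0,1)$. For $k\ge0$ define two laws of $(V,W)$.

- *Segments, $\nu_k$.* Let $V$ be uniform on $[1/2,1]$, and let $U$ be independent and uniform on $\{1,2,3,4\}/16$. Split $[1/2,1]$ into $\Theta(4^k)$ equal pieces, one for each rational $r\in[3/4,1]$ with denominator at most $2^k$. On the piece of $r$, set $W=rV-U$.
- *Lattices, $\nu_k'$.* Let $A=2^k$. Draw $i,j$ uniformly from $\{0,\dots,A-1\}$ and $U'$ uniformly from $[0,A^{-2}]$, all independently. Set
$$V=\frac12+\frac18\Big(\frac{i+\sqrt2\,j}A+U'\Big),\qquad W=\frac j{8A}.$$

The numbers $i+\sqrt2j$ are $c/A$-separated, so the value densities of all these laws are uniformly bounded. Give weight $1/2$ to the uniform law on $[0,1]^2$. Distribute the rest over $\nu_k$ and $\nu'_k$ in proportion to $(k+1)^{-2}$. The mixture satisfies Assumption 1, and Proposition 1 applies with $q_0=1/32$ to every $\theta\in[3/4,1]$.

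For $0<s<1$, let $\mathcal J_s$ be the set of reals within $l^{-2/s}$ of a fraction with denominator $l$, for infinitely many $l$. By the Jarník–Besicovitch theorem, $\mathcal J_s$ has dimension $s$ in every interval. Let $\theta\in(3/4,1)$. Constants below may depend on $s$.

Suppose $\theta\in\mathcal J_s$. For infinitely many $k$, some piece of $\nu_k$ has $|\theta-r|\le C4^{-k/s}$. Let $\mu'$ be its contribution to $\mu_\theta$, which has mass of order $k^{-2}4^{-k}$. On this piece $q_\theta=U+(\theta-r)V$. Thus $\mu'$ charges $O(1)$ cells of length $\delta=4^{-k(1+1/s)}$, and none has more than a quarter of its mass. Proposition 1 with $T=\lceil C\delta^{-2}\rceil$ gives regret at least $ck^{-2}4^{k/s}$. Hence $\gamma(\theta)\ge1/(2+2s)$.

Suppose instead that $\chi=\sqrt2-1/\theta$ lies in $\mathcal J_s$. For a good denominator $l$, choose $A=2^k$ with $A\le l^{1/s}<2A$. Under $\nu'_k$,
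$$q_\theta=\frac\theta2+\frac\theta8\cdot\frac{i+\chi j}A+O(A^{-2}),$$
and $(i+\chi j)/A$ is within $A^{-2}$ of a multiple of $1/(Al)$. So this component charges $O(A^{1+s})$ cells of length $\delta=A^{-2}$. Conditioning on $j$ shows that each cell has at most a fraction $C/A$ of its mass. Proposition 1 with $T=\lceil CA^{5+s}\rceil$ gives regret at least $ck^{-2}A^2$. Hence $\gamma(\theta)\ge2/(5+s)$.

Solving for $s$ gives equality in (iii) for $\gamma<1/2$.

Finally, let $\theta\in[1-\epsilon,1]$. Under $\nu_0$, the effective value lies in four separated intervals of length $\epsilon$ and equal mass. Proposition 1 with $\delta=4(\epsilon/T)^{1/3}$ gives the last claim of (iv). In particular $\gamma(1)=1/2$, which settles the endpoint. ∎

## 6. Conclusion

With contextual competition, the budget changes the statistical difficulty of bidding. Under our assumptions the typical minimax regret is of order $T^{1/3}$. The exponent $1/2$ occurs only on a set of shadow prices of dimension zero, and Theorem 1 gives the largest possible dimension for each exponent in between.

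**Limitations and Extensions.** Our statements concern shadow prices. An interval of budgets can share one shadow price, so we make no claim about almost every budget. The logarithmic factors are not optimized, and Algorithm 1 is not designed for computation in high dimension. We do not treat noise densities that are merely bounded. The extremal market is irregular, and the largest hard set for contexts on a monotone curve remains to be determined.

## Appendix A. Proofs for Sections 2 and 3

### A.1. Proof of Lemma 1

The left side is at most 1, so we may assume that $\varepsilon=\varepsilon_n$ is below a small constant. We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1). With probability at least $1-1/T$, the empirical law $\mathbb P_n$ of $(X,V,Y)$ satisfies
$$|\mathbb P_n(E)-\mathbb P(E)|\le C\big(\varepsilon\sqrt{\mathbb P(E)}+\varepsilon^2\big)\tag{4}$$
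for every intersection $E$ of at most three half-spaces. Work on this event. Expectations below are over a fresh sample.

**The coefficient.** By visibility, $Y\le W+z_0$ exactly when $Z\le z_0$. So the population version of the criterion in step 1 vanishes at $(\alpha,z_0)$. By (4), it is at most $C\varepsilon$ at $(\widehat\alpha,\widehat z_0)$.

Let $e(X)=\langle\widehat\alpha-\alpha,X\rangle+\widehat z_0-z_0$. By Assumption 2, the quantity
$$\mathbb P(Y\le W+z_0+e(X)\mid X,V)-p_0$$
has the sign of $e(X)$ and magnitude at least $\min\{|e(X)|,1/(2K)\}/K\ge c|e(X)|$. The half-spaces $\{e>0\}$ and $\{e<0\}$ therefore give $\mathbb E|e|\le C\varepsilon$.

The covariance bound gives $\|\widehat\alpha-\alpha\|^2\le K\,\mathbb Ee^2$, and hence $\sup|e|\le C(\mathbb Ee^2)^{1/2}$. Since $\mathbb Ee^2\le\sup|e|\cdot\mathbb E|e|$, we obtain $\|\widehat\alpha-\alpha\|\le C\varepsilon$.

**The bid.** If $\widehat q\le\varepsilon^{2/3}$, the left side of the lemma is at most $u(\theta v-w)\le K(\theta v-w)_+^2\le C\varepsilon^{4/3}$.

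Otherwise, all errors $\langle\widehat\alpha-\alpha,x'\rangle$ with $x'\in[0,1]^d$ have magnitude at most $C\varepsilon\le\min\{y/2,1/(2K)\}$. Put $h=\widehat w-w$. The objective at the bid $\widehat w+z$ is $r(z)=(\widehat q-z)G(z+h)$.

This function vanishes for $z\le-h$. On $(-h,y]$ its derivative is at least $3\widehat q/(4K)-3Ky/2>0$. Beyond $\widehat q$ it is at most $r(\widehat q)=0$. Projecting $z'=b'-\widehat w$ onto $[y,\widehat q]$ therefore does not decrease the left side of the lemma or increase the right side. So assume $z'\in[y,\widehat q]$.

Let $\widehat G(z)$ be the count in step 3 divided by $n\,\mathbb P(V\le y)$. Note that $\mathbb P(V\le y)$ is of order $\widehat q$. If $V\le y\le z$, the events $Y\le\langle\widehat\alpha,X\rangle+z$ and $D\le\langle\widehat\alpha,X\rangle+z$ coincide. Thus the population version of $\widehat G$ is
$$\overline G(z)=\mathbb E\big[G(z+\langle\widehat\alpha-\alpha,X\rangle)\mid V\le y\big]\le C\widehat q .$$
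For $z\in[y,\widehat q]$, all arguments of $G$ here lie in $[0,z_0]$. Hence $\overline G(z)-G(z+h)$ and its derivative are $O(\varepsilon)$.

By (4), the error $\mathcal E(z)=\widehat G(z)-G(z+h)$ satisfies
$$|\mathcal E(z)|\le C\varepsilon,\qquad\widehat q\,|\mathcal E(z)-\mathcal E(z')|\le C\varepsilon|z-z'|^{1/2}+C\varepsilon^2 .$$
Optimality of $\widehat z$ now gives
$$r(z')-r(\widehat z)\le(\widehat q-\widehat z)\mathcal E(\widehat z)-(\widehat q-z')\mathcal E(z')\le C\varepsilon|z'-\widehat z|^{1/2}+C\varepsilon^2 .$$
Finally, $|z'-\widehat z|\le K|G(z'+h)-G(\widehat z+h)|$. ∎

### A.2. Proof of Lemma 2

For $0<q\le z_0$, a maximizer $z$ in the definition of $u(q)$ lies in $(0,q)$. It satisfies $q=z+G(z)/g(z)$, and the right side is $(2+K^3)$-Lipschitz in $z$. Moreover, $G(z)$ is a subgradient of $u$ at $q$. Maximizers at $q<q'$ therefore satisfy
$$G(z')-G(z)\ge|z'-z|/K\ge c(q'-q).$$
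It follows that $u(q)-cq_+^2/2$ is convex on $(-\infty,z_0]$.

Let $\mathcal D_0(\lambda)=(1+\lambda)\mathbb E(q_\theta)_+^2/2$ and $m(\lambda)=\mathbb E(q_\theta)_+$. The perspective of a convex function is convex, so $\mathcal D-c\mathcal D_0$ is convex. Also, almost everywhere,
$$\mathcal D_0''(\lambda)=\theta^3\,\mathbb E[V^2\mathbf 1\{q_\theta>0\}]\ge\theta\,m(\lambda)^2 .$$

An optimal rule at $\lambda$ spends at most $Km(\lambda)$ in expectation. Hence $\mathcal D$ has a subgradient at least $\rho-Km(\lambda)$ at $\lambda$.

The function $m$ is nonincreasing. Split $[0,\Lambda]$ where it falls to $\rho/(2K)$; either part may be empty. On the left part, $\mathcal D$ is strongly convex with a modulus depending only on $K$. On the right part, its slope is at least $\rho/2$. Since $\Lambda\le2K$, quadratic growth about the minimizer follows. ∎

## Appendix B. Proof for Section 4

*Proof of Proposition 1.* We may assume that $T$ is large, so that $\delta$ is small. We may also assume that the expression in parentheses is positive.

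Sort the charged cells by their index modulo 3, and keep the heaviest class. List it in decreasing order of $\mu'$-mass, and drop the last cell if their number is odd. This gives cells $I_1,\dots,I_{2N}$ with
$$\sum_{k\le N}\min\{\mu_\theta(I_{2k-1}),\mu_\theta(I_{2k})\}\ge\tfrac16\big(\mu'(\mathbb R)-3\max_I\mu'(I)\big).\tag{5}$$
The concentric triples $I_j^+$ are disjoint and lie in $[q_0/2,2]$. Put $m=1/(T\delta^2)$, so that $m\ge\delta$ and $2Nm\le1$.

**Instances.** We construct $u$ first and then recover $G$. Let $u_0=0$ on $(-\infty,0]$, let $u_0'(0)=0$, and for $q>0$ set
$$u_0''=\frac1{20}\Big(1+\frac m\delta\sum_j\mathbf 1_{I_j^+}\Big).$$
Continue up to the point $\bar q\in[17,20]$ where $u_0'=1$, and extend $u_0$ linearly after it.

Fix a smooth $\phi$ supported in $(-1,2)$ with $\phi'=1$ on $[0,1]$. Choose $c_0>0$ with $c_0|\phi''|\le1/40$, and put
$$\phi_j(q)=c_0m\delta\,\phi\big((q-\min I_j)/\delta\big).$$
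For $|\omega_j|\le1$, the function $u=u_0+\sum_j\omega_j\phi_j$ satisfies $1/20\le u''\le Cm/\delta$ on $(0,\bar q)$.

The map $\zeta(q)=q-u(q)/u'(q)$ has derivative $uu''/u'^2>0$ on this interval. Define a distribution function by $G(\zeta(q))=u'(q)$. The line $q'\mapsto(q'-\zeta(q))G(\zeta(q))$ is the tangent to $u$ at $q$. Hence $u$ is the value function of $G$. The density is
$$g(\zeta(q))=\frac{u'(q)^2}{u(q)}=\frac{G(\zeta(q))}{q-\zeta(q)} .\tag{6}$$

For $q\le q_0/2$ this equals $1/10$. On $[q_0/2,\bar q]$, both $u$ and $u'$ are of order 1. There $g$ is of order 1, and $|g'|\le C(u''+1)/u''\le C$. Also $G(2)\le u(3)\le0.9$, so $z_0>2$. The support extends at least $0.01/\max g$ beyond $z_0$. Assumption 2 therefore holds with a fixed $K$.

**A common shadow price.** At $\lambda=1/\theta-1$ we have $\mathcal D'(\lambda)=\rho-\mathcal L(u)$, where
$$\mathcal L(u)=\mathbb E[\theta Vu'(q_\theta)-u(q_\theta)]$$
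is the mean payment of the optimal rule. This functional is linear in $u$. Set $\rho=\mathcal L(u_0)$, which lies in $[c,1]$ because $\mu_\theta([q_0,1])\ge q_0$.

For each $k$, choose $(a_{2k-1},a_{2k})$ with largest absolute value 1 such that
$$\mathcal L(a_{2k-1}\phi_{2k-1}+a_{2k}\phi_{2k})=0 .$$
Let $(\omega_{2k-1},\omega_{2k})=\pm(a_{2k-1},a_{2k})$. All $2^N$ resulting instances have budget rate $\rho$ and pacing factor $\theta$.

**Indistinguishability.** Consider two instances, marked $+$ and $-$, that differ only in sign $k$. For $j\in\{2k-1,2k\}$, both maps $\zeta_\pm$ send $I_j^+$ onto the same interval, of length at most $Cm$. Outside these two intervals $G_+=G_-$.

Inside one of them, write $z=\zeta_\pm(q_\pm)$. Then $q_\pm-z\ge c$ and $|q_+-q_-|\le3\delta$. We have
$$(q_+-z)G_+(z)=u_+(q_+),\qquad(q_+-z)G_-(z)\le u_-(q_+),$$
and the same with the signs exchanged. Thus $|G_+-G_-|\le Cm\delta$, and (6) gives $|g_+-g_-|\le C\delta$.

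The Kullback–Leibler divergence between $T$ uncensored samples is therefore at most $CTm\delta^2=C$. By the Bretagnolle–Huber inequality, the two laws of the history have overlap $\int\min\{dP_+,dP_-\}\ge e^{-C}/2$.

**Loss.** The derivative $u'$ is $(Cm/\delta)$-Lipschitz, and the line $q\mapsto(q-z)G(z)$ lies below $u$. Hence
$$\Delta(q,z)\ge c\,\frac\delta m\,\big(G(z)-u'(q)\big)^2 .$$
Take the cell $I_j$ of pair $k$ that has $|a_j|=1$. On it $|u'_+-u'_-|=2c_0m$, while $|G_+-G_-|\le c_0m$ everywhere. So for $q\in I_j$ and every $z$,
$$\Delta_+(q,z)+\Delta_-(q,z)\ge cm\delta=\frac c{T\delta}.$$

The current effective value is independent of the history. Averaging over uniformly random signs, pair $k$ thus contributes at least $c\mu_\theta(I_j)/\delta$ to the expected sum in (1). Sum over $k$, and use (5) and the bound $\mathrm{OPT}\ge T\mathcal D^\star-C\log T$ of Theorem 2. ∎

## Appendix C. Proofs for Section 5

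This appendix proves Proposition 2. Its notation is local.

A family of dyadic $\varrho$-squares or $\varrho$-intervals is a *$(\varrho,s,A)$-set* if every ball of radius $r\ge\varrho$ meets at most a fraction $Ar^s$ of its members. A *dyadic $\varrho$-tube* is the union of the lines whose slope and intercept lie in one dyadic $\varrho$-square, with slopes in $[-1,1]$. We use the following case of Ren and Wang (2023, Theorem 4.1).

**Theorem (Ren–Wang).** *Let $0<s_1\le s_2\le1$ and $\epsilon>0$. There is $\epsilon'>0$ such that the following holds for small dyadic $\varrho$. Let $\mathcal P$ be a $(\varrho,s_2,\varrho^{-\epsilon'})$-set of squares in $[0,1)^2$. Suppose each square is met by a family of tubes, of cardinality comparable to $M$, whose slopes form a $(\varrho,s_1,\varrho^{-\epsilon'})$-set. Then these families contain at least $M\varrho^{\epsilon-(s_1+s_2)/2}$ distinct tubes in total.*

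### C.1. Entropy formulation

Since $|q_\theta-q_{\theta'}|\le|\theta-\theta'|$, we may add neighboring cells to $E_\theta$ and assume that it depends only on the $\delta$-cell of $\theta$.

Draw $\Theta$ from $\sigma$ conditioned on $\mathcal B_\delta$. Then draw $L=(V,W)$ from its market law $\nu$ conditioned on $\Theta V-W\in E_\Theta$. The joint law has density at most $\delta^{-a-o(1)}$ with respect to $\sigma\otimes\nu$. Round $\Theta,V,W$ down to multiples of $\delta$, and put $Q=\Theta V-W$.

For $x\in[0,1]$, let $\delta_x$ be $\delta^x$ rounded up to a power of two. Let $[\cdot]_x$ denote rounding down to a multiple of $\delta_x$. For $x,y\ge0$ with $x+y\le1$, define
$$B(x,y)=\big([\Theta]_x,\ [V]_y,\ [\,[\Theta]_xV-W\,]_{x+y}\big).$$

**Regularization.** Enumerate the finite tuples formed from $\Theta,L,[\Theta]_x,[V]_y,[Q]_z,B(x,y)$ with rational parameters. Discard outcomes of probability below $\delta^4$; their total probability is $O(\delta)$. Classify the others by the dyadic size of the probability of the observed value, for each of the first $n_\delta$ tuples.

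There are at most $(C\log(1/\delta))^{n_\delta}$ classes. If $n_\delta\to\infty$ slowly, some class has probability $\delta^{o(1)}$. Condition on it. This multiplies each probability by at most $\delta^{-o(1)}$. For each tuple, the values whose probability falls by more than a factor $\log(1/\delta)$ have total new probability $o(1)$.

Along a diagonal subsequence, each tuple $\xi$ therefore has a constant $\mathsf H(\xi)$ with the following property:

> With probability $1-o(1)$, the observed value of $\xi$ has probability $\delta^{\mathsf H(\xi)+o(1)}$.

Changing a parameter by $\epsilon$ changes a variable by $O(\delta^{-C\epsilon})$ possibilities. So the property extends to real parameters, and $\mathsf H$ is Lipschitz in them.

The number $\mathsf H(\xi)$ is the limit of the Shannon entropy divided by $\log(1/\delta)$. Hence $\mathsf H$ and the associated mutual information $\mathsf I$ obey the usual identities and inequalities. Below, "determines" means up to $O(1)$ possibilities.

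**Basic relations.** For $x\le x'$, the offsets $[\Theta]_xV-W$ and $[\Theta]_{x'}V-W$ differ by $([\Theta]_{x'}-[\Theta]_x)V$. Given $[\Theta]_{x'}$ and $[V]_{y'}$, this difference is known to accuracy $O(\delta^{x+y'})$. Consequently:

- $B(x',y')$ determines $B(x,y)$ when $x\le x'$ and $y\le y'$.
- Given $\Theta$, the variable $B(x,y)$ is equivalent to $([V]_y,[Q]_{x+y})$.
- Given $B(x,y+t)$, the variable $B(x+t,y)$ is equivalent to $[\Theta]_{x+t}$.
- The pair $B(x+r+r',y)$, $B(x,y+r)$ determines $B(x+r',y+r)$.

Define
$$\iota=\mathsf I(\Theta;L),\qquad k(x)=\mathsf H([\Theta]_x\mid L),\qquad f(x,y)=\mathsf I(B(x,y);L),$$
$$\mathcal I(x,y;t)=\mathsf I\big(B(x+t,y);B(x,y+t)\mid B(x,y)\big).$$
The function $k$ is nondecreasing and 1-Lipschitz. The chain rule and the relations above give
$$f(x,y+t)-f(x,y)=\mathsf H(B(x,y+t)\mid B(x,y)),\qquad f(x+t,y)-f(x,y)\ge\mathcal I(x,y;t),\tag{7}$$
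$$\mathcal I(x,y;r+r')\ge\mathcal I(x,y;r)+\mathcal I(x,y+r;r').\tag{8}$$
For (8), split the information at $B(x,y+r)$ and use the first and last relations.

The hypotheses of Proposition 2 become
$$\mathsf H([Q]_1\mid\Theta)\le h,\qquad\mathsf H([\Theta]_x)\ge sx,\qquad\mathsf H([V]_y)\ge y-a+\iota .\tag{9}$$
To see the last inequality, consider the normalized relative entropy of $(\Theta,L)$ with respect to the rounded $\sigma\otimes\nu$. In the limit it is at most $a$. It is at least $\iota$ plus the normalized relative entropy of $[V]_y$. The bounded value density makes the latter at least $y-\mathsf H([V]_y)$.

In particular, $\iota\le a$ and $k(x)\ge sx-\iota$.

### C.2. Auxiliary lemmas

**Lemma 5 (Local Furstenberg inequality).** *Let $0<s_1\le s_2\le1$ and $x+y+t\le1$. Suppose that, for all $r\in[0,t]$,*
$$k(x+r)-k(x)\ge s_1r,\qquad f(x,y+r)-f(x,y)\ge s_2r .$$
*Then $\mathcal I(x,y;t)\ge(s_1+s_2)t/2$.*

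*Proof.* Assume $t>0$. Given $B(x,y)=(\theta_0,v_0,o_0)$, put
$$\theta'=\frac{\Theta-\theta_0}{\delta_x},\qquad v'=\frac{V-v_0}{\delta_y},\qquad o'=\frac{\theta_0V-W-o_0}{\delta_x\delta_y}.$$
Then $B(x,y+r)$ is equivalent to the $\delta_r$-square containing $(v',o')\in[0,1)^2$. Also, $B(x+t,y)$ is equivalent to the $\delta_t$-tube of the line through this point with slope $-\theta'$.

Call an outcome typical if the regularization estimates hold for these variables and for $[\Theta]_{x+r}$, jointly with the conditioning variables. Here $r$ ranges over a grid that contains $t$ and whose mesh tends slowly to zero.

Fix a value of $B(x,y)$ under which typical outcomes have probability at least $1/2$. Keep the $\delta_t$-squares under which they have conditional probability at least $1/4$. The kept squares have total probability at least $1/4$, and their probabilities agree up to factors $\delta^{o(1)}$. By (7), a $\delta_r$-square containing one of them has probability at most $\delta^{s_2r-o(1)}$. They therefore form a $(\delta_t,s_2,\delta^{-o(1)})$-set.

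For the slopes, note that
$$\mathsf H([\Theta]_{x+r}\mid B(x,y+t))\ge\mathsf H([\Theta]_{x+r}\mid L,[\Theta]_x)=k(x+r)-k(x)\ge s_1r .$$
By the same reasoning, the typical slopes at each kept square form a $(\delta_t,s_1,\delta^{-o(1)})$-set. Their number is $\delta^{-m+o(1)}$, where $m=\mathsf H(B(x+t,y)\mid B(x,y+t))$. Dyadic pigeonholing makes these numbers comparable across squares.

The total number of typical tubes is at most $\delta^{-m'-o(1)}$, where $m'=\mathsf H(B(x+t,y)\mid B(x,y))$. The Ren–Wang theorem gives $m'-m\ge(s_1+s_2)t/2$. Since $m'-m=\mathcal I(x,y;t)$, this is the claim. ∎

Let $x_0$ be the largest zero of $k$. The next lemma is the entropy form of the two-ends estimate.

**Lemma 6 (Two-ends bound).** *For $x\ge x_0$ and $x+y\le1$,*
$$f(x,y)\ge y-a+\iota+\tfrac12\big(x-x_0+k(x)\big).$$

*Proof.* Let $\varphi(x)=\min_{0\le y\le1-x}[f(x,y)-y]$, a continuous function. Since $f(x,y)\ge\mathsf H([V]_y)$, (9) gives $\varphi(x_0)\ge\iota-a$.

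**One block.** Suppose that $k(x+r)-k(x)\ge s_1r$ for $r\le t$, where $0<s_1\le1$. Put $\beta_1=(1+s_1)/2$. We claim that
$$\varphi(x+t)\ge\varphi(x)+\beta_1t .\tag{10}$$

Fix $y\le1-x-t$ and $\epsilon>0$. Let $r\in[0,t]$ maximize $\mathcal I(x,y;r)-\beta_1f(x,y+r)+\epsilon r$. If $r<t$, let $s_2$ be the infimum of the chord slopes of $f(x,\cdot)$ from $y+r$ to points of $(y+r,y+t]$, capped at 1. Lemma 5 with exponents $(s_1s_2,s_2)$ gives
$$\mathcal I(x,y+r;r')\ge\beta_1s_2r'\qquad(r'\le t-r).$$
This is trivial if $s_2=0$. If $s_2<1$, then (8) and a chord of slope below $s_2+\epsilon$ contradict maximality. Hence $s_2=1$.

Whether $r<t$ or $r=t$, (8) and comparison with $r=0$ now give
$$\mathcal I(x,y;t)\ge\beta_1[f(x,y+r)-f(x,y)+t-r]-\epsilon\ge\beta_1[t+\varphi(x)-f(x,y)+y]-\epsilon .$$
By (7) and $f(x,y)-y\ge\varphi(x)$, we get $f(x+t,y)-y\ge\varphi(x)+\beta_1t-\epsilon$. This proves (10).

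**Joining blocks.** Fix $x>x_0$ and $\epsilon>0$. Let $\mathcal C$ be the closed set of $z\in[x_0,x]$ such that $k(z')-k(z)\ge\epsilon(z'-z)$ for all $z'\in[z,x]$. Put
$$\Omega(z)=\varphi(z)-\tfrac12(z+k(z))+\epsilon z .$$

Take $z\in\mathcal C$ with $z<x$. Let $s_1\ge\epsilon$ be the infimum of the chord slopes of $k$ from $z$ to points of $(z,x]$. Let $z'$ minimize $k(z')-(s_1+\epsilon)z'$ on $[z,x]$. Then $z'>z$, $z'\in\mathcal C$, and $k(z')-k(z)<(s_1+\epsilon)(z'-z)$. By (10), $\Omega(z')>\Omega(z)$. Therefore the maximum of $\Omega$ on $\mathcal C$ is attained at $x$.

A minimizer $z_\epsilon$ of $k(z)-\epsilon z$ on $[x_0,x]$ lies in $\mathcal C$ and has $k(z_\epsilon)\le\epsilon$. Hence $z_\epsilon\to x_0$ as $\epsilon\to0$. Passing to the limit in $\Omega(x)\ge\Omega(z_\epsilon)$ gives $\varphi(x)\ge\varphi(x_0)+\frac12(x-x_0+k(x))$. ∎

### C.3. Proof of Proposition 2

Let $\beta=(1+s)/2$, and define
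$$\Xi(x,y)=\mathsf H([Q]_{x+y}\mid\Theta)-\mathsf I(\Theta;L\mid B(x,y)),\qquad P(x,y)=f(x,y)+\frac{1-\beta}s\,k(x).$$
Then $\Xi(0,0)=-\iota$, and $\Xi(x,1-x)\le h$ by (9).

**Increments.** We claim that
$$\Xi(x+r,y)-\Xi(x,y)\ge f(x+r,y)-f(x,y),\qquad\Xi(x,y+r)-\Xi(x,y)\ge\mathcal I(x,y;r).\tag{11}$$
Write $B=B(x,y)$, $B_1=B(x+r,y)$ and $B_2=B(x,y+r)$. Conditioning on $[V]_y$ shows that the first term of $\Xi$ increases by at least
$$\mathsf H(B_1\mid B,\Theta)=\mathsf I(B_1,\Theta;L\mid B)-\mathsf I(\Theta;L\mid B).$$
The chain rule gives
$$\mathsf I(B_1,\Theta;L\mid B)=\mathsf I(B_1;L\mid B)+\mathsf I(\Theta;L\mid B_1).$$
Since $(L,B)$ determines $B_2$, it also gives
$$\mathsf I(B_1,\Theta;L\mid B)\ge\mathsf I(B_1;B_2\mid B)+\mathsf I(\Theta;L\mid B_2).$$
These yield the two inequalities in (11).

**A maximum principle.** Fix $\epsilon>0$. Let $(x,y)$ maximize $\Xi-\beta P+\epsilon(x+y)$ subject to $x\ge x_0$, $y\ge0$ and $x+y\le1$. Put $t=1-x-y$. We show that
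$$h\ge\Xi(x,y)+\beta t .\tag{12}$$
This is clear if $t=0$. Otherwise define
$$s_1=\inf_{0<r\le t}\frac{k(x+r)-k(x)}r,\qquad s_2=\min\Big\{1,\ \inf_{0<r\le t}\frac{f(x,y+r)-f(x,y)}r\Big\}.$$

Suppose first that $s_1\le ss_2$. By (7) and Lemma 5 with exponents $(s_1,s_1/s)$, we have $f(x+r,y)-f(x,y)\ge\beta s_1r/s$. This is trivial if $s_1=0$. By (11), moving to $(x+r,y)$ changes the objective by at least
$$\frac{\beta(1-\beta)}s\big[s_1r-k(x+r)+k(x)\big]+\epsilon r .$$
This is positive when $r$ nearly attains the infimum $s_1$, a contradiction.

Hence $s_1>ss_2$. By (11) and Lemma 5 with exponents $(ss_2,s_2)$,
$$\Xi(x,y+r)-\Xi(x,y)\ge\beta s_2r\qquad(r\le t),$$
which is trivial if $s_2=0$. If $s_2<1$, a chord of slope below $s_2+\epsilon$ again contradicts maximality. So $s_2=1$, and taking $r=t$ proves (12).

**Conclusion.** Since $k(x_0)=0$, we have
$$sx_0\le\mathsf H([\Theta]_{x_0})=\mathsf I([\Theta]_{x_0};L)\le\min\{\iota,f(x_0,0)\}.$$
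By (11), $\Xi(x_0,0)\ge f(x_0,0)-\iota$. Comparing the objective at $(x,y)$ and at $(x_0,0)$, and using (12), gives
$$h\ge(1-\beta)sx_0-\iota+\beta\big(P(x,y)+1-x-y\big)-\epsilon .$$

Now use Lemma 6, the identity $\frac12+\frac{1-\beta}s=\frac1{2s}$, and $k(x)\ge sx-\iota$. They give
$$P(x,y)+1-x-y\ge1-a+\iota-\frac{x_0}2-\frac\iota{2s}.$$

In the resulting lower bound on $h$, the coefficient of $x_0$ is $s(1-s)/2-(1+s)/4<0$. We may therefore replace $x_0$ by its upper bound $\iota/s$. Letting $\epsilon\to0$ and using $\iota\le a$, we obtain
$$h\ge\beta\Big(1-a-\frac\iota s\Big)\ge\frac{1+s}2\Big(1-\frac{1+s}s\,a\Big).$$
This is the stated inequality. ∎
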